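# On the Price of Carrier Sensing in Scheduling Many Mildly Unstable Scalar Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote estimation of $n$ independent unstable scalar Gauss–Markov processes when one sensor may transmit per slot. For identical processes with growth rate $\lambda=\ln|a|$ and innovation variance $q$, put $H=\ln(1/\lambda)$, and let $\lambda\to0$ with $n\lambda/H\to\infty$. Measured above the local Kalman error, the best time-based schedule costs asymptotically $qa^{2n}/(4\lambda^2)$. The stochastic priority queue of Han, Wu, Mo and Xie multiplies this by $3/e^2$, and the best carrier-sensing schedule multiplies it by $e^{-\gamma}/2$, where $\gamma$ is Euler's constant. The optimum over all causal schedules, with an estimator that uses all packets and shares randomness with the scheduler, is asymptotically $qa^{2n}/(4H^2)$. The formulas extend to boundedly many comparable, well-populated types of processes when $n\lambda^2H\to0$. For identical scalar processes, the worst-case ratio between the carrier-sensing and centralized optima is $\Theta(n^2)$.

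## I. Introduction

When many sensors share one channel, the estimation error depends on the rule that selects the sender. Two questions are basic. How small can the error be, and how much is lost when sensors contend for the channel using only their own data? This paper answers both for large networks of mildly unstable scalar processes.

For one sensor, event-based sampling of Brownian motion improves on periodic sampling by a factor of three [2]. Thresholds with linear prediction are optimal for a first-order process [3]. The stochastic trigger of [4] keeps the conditional error Gaussian.

For several unstable processes, optimal time-based schedules were studied in [5], [6]. Han, Wu, Mo and Xie [1] combined stochastic triggers with a carrier-sensing priority queue. They described the best parameters by a Markov decision process and bounded its value numerically. Other state-dependent rules include maximum-error-first [7], Whittle indices [8] and random-access thresholds [9]. Vasconcelos and Mitra [10] allowed the estimate of one source to depend on the packet of another. For one slot and two independent Gaussian variables, they showed that sending the larger in magnitude and estimating the other by its mean is person-by-person optimal. These works do not determine the optimal cost of an unstable network.

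The contributions are as follows. The first two hold under Assumptions (A1)–(A3) of Section II.

1. We find the leading term of the optimal cost for time-based schedules, for the class of [1], and for all carrier-sensing schedules. The three differ by explicit constants.
2. We find the leading term over all causal schedules and estimators. It is smaller by an unbounded factor. The order of the senders is used to describe the errors of other sensors.
3. For $n$ identical unstable scalar processes, carrier sensing loses at most a factor $O(n^2)$, and this order is attained. Hence the priority queue satisfies no analogue of the constant-factor prophet inequality for a single selection [15].

That timing and order carry information is known [11], [12], [14], and the covering step below is Shannon's random coding argument [13]. The construction depends on choosing quantization residuals that spread over many scales, with the scale of each residual hidden from the estimator.

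*Notations:* $\zeta$ is a standard normal variable, $\gamma$ is Euler's constant, $h(\cdot)$ is differential entropy in nats, and $x_+=\max(x,0)$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between positive constants.

## II. Problem Setup

### A. System Model

Consider $n$ independent scalar systems
$$x_i(k+1)=a_ix_i(k)+\omega_i(k),\qquad y_i(k)=c_ix_i(k)+\nu_i(k),$$
with $|a_i|>1$, $c_i\ne0$, and independent white Gaussian noises of positive variance. Changing signs, we take $a_i>1$. As in [1], each sensor runs a steady-state Kalman filter with error variance $\overline P_i$. Its local estimate satisfies
$$s_i(k)=a_is_i(k-1)+\delta_i(k),$$
with independent innovations $\delta_i(k)\sim\mathcal N(0,q_i)$.

In slot $k\ge1$ one sensor $I(k)$ sends $s_{I(k)}(k)$. The *public history* consists of the initial values $s_i(0)$, a common random seed, and the senders and values so far.

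A *cycle* of a sensor runs from one of its transmissions, or from time $0$, to its next transmission. At *age* $g$ in a cycle, the *open-loop error* is $z=s_i(k)-a_i^gs_i(k-g)$. For fixed $g$ its variance is
$$V_i(g)=\sigma_i^2(a_i^{2g}-1),\qquad \sigma_i^2=\frac{q_i}{a_i^2-1}.$$

### B. Scheduling Problem

Let $e_i(k)$ be $s_i(k)$ minus its conditional mean given the public history. The cost of a schedule is
$$J=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\sum_i\mathbb E\,e_i(k)^2 .$$
The total state estimation error is $J+\sum_i\overline P_i$. We compare four nested classes.

* **Time-based.** The senders depend only on the seed.
* **The class $\Theta_+$ of [1].** Sensors are polled once each, and the first to claim the slot transmits. The last one must claim. A sensor with prediction error $\epsilon$ of conditional variance $\Sigma$ declines with probability $\exp(-\epsilon^2/(2\alpha\Sigma))$. The order and the parameters $\alpha\in[0,\infty]$ may depend on the public history.
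* **Carrier-sensing.** Sensors are polled along a finite list determined by the public history, with repetitions allowed. Each decision is an arbitrary function of the sensor's own measurements and randomness, the public history and the position in the list. The first claimant transmits, and the last entry must claim.
* **All causal schedules.** $I(k)$ is any randomized function of the seed and all measurements up to time $k$.

The infima of $J$ over these classes are $J_{\rm time}\ge J_+\ge J_{\rm cs}\ge J_*$.

We use one fact about $\Theta_+$ [1, Theorems 1 and 2]. A polled sensor declines with conditional probability $\beta=(\alpha/(1+\alpha))^{1/2}$. If it declines, its error remains centered Gaussian and its variance is multiplied by $\beta^2$.

### C. Large Unstable Networks

Put
$$\lambda_i=\ln a_i,\qquad \lambda=\max_i\lambda_i,\qquad \Lambda=\sum_i\lambda_i,\qquad H=\ln(1/\lambda).$$
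Asymptotic notation refers to a sequence of networks satisfying the following conditions for a fixed $\kappa$.

* **(A1)** $\lambda_i\ge\lambda/\kappa$ and $1/\kappa\le q_i\le\kappa$.
* **(A2)** $\lambda\to0$ and $\Lambda/H\to\infty$.
* **(A3)** Either all pairs $(a_i,q_i)$ are equal, or each *type* $(a_i,q_i)$ is shared by at least $n/\kappa$ sensors and $\Lambda\lambda H\to0$.

The lower bounds will not use (A3). Define
$$\bar q=\prod_iq_i^{\lambda_i/\Lambda},\qquad \bar\lambda=\prod_i\lambda_i^{\lambda_i/\Lambda},\qquad J_0=\frac{\bar q\,e^{2\Lambda}}{4\bar\lambda^2}.$$
Define $b_i$ by $q_ie^{2(\Lambda+b_i)}/(4\lambda_i^2)=J_0$. Then $b_i=O(1)$ and $\sum_i\lambda_ib_i=0$.

## III. Carrier-Sensing Schedules

We begin with tools shared by all the constructions. Let $\varphi:[0,1]\to\mathbb R$ be continuous and nondecreasing. A *$\varphi$-list* of length $m$, mesh $\omega$ and shift $s$ consists of integers $l_1\le\dots\le l_m$ with
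$$\varphi(r/m)/\omega+s-1\le l_r\le\varphi(r/m)/\omega+s .$$

**Lemma 1.** *(i) For given $\varphi,m,\omega$, every integer is the sum of a $\varphi$-list with some shift.*

*(ii) Let $\varphi$ be the quantile function of a variable $X$ whose density is supported on a compact interval and is continuous and positive there. If $\omega\to0$ and $m\omega/\ln m\to\infty$, then, uniformly in the shift, the list has*
$$\exp\{m(\ln(1/\omega)+h(X)+o(1))\}$$
*distinct orderings.*

*Proof.* For (i), take $l_r=\lfloor\varphi(r/m)/\omega+s\rfloor$ and increase $s$. When several entries jump together, raise them one at a time, largest index first.

For (ii), each integer occurs $m\Pr(X\in D)+O(1)$ times, where $D$ is the corresponding cell of length $\omega$. There are $O(1/\omega)$ occupied cells. Stirling's formula, with total error $O(\omega^{-1}\ln m)$, reduces the logarithm of the multinomial coefficient to a Riemann sum for $h(X)$. ∎

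**Blocks.** Under (A3), let type $j$ have $n_j$ sensors, and set
$$B_j=\Big\lceil\frac{n_j\lambda_j}{(\Lambda+b_j)\lambda H}\Big\rceil,\qquad B=\sum_jB_j,\qquad w_j=\lambda_jB .$$
Time is divided into blocks of $B$ slots, of which $B_j$ serve type $j$. The sensors of one type that transmit in one block form a *cohort*.

We have $B_j\asymp e^H/H$ and $w_j\asymp1/H$. Since $\sum_jn_j\lambda_j/(\Lambda+b_j)=1+O(\Lambda^{-2})$, (A3) gives
$$\frac{n_jw_j}{B_j}=\Lambda+b_j+o(1),\qquad \frac{B_j}{B}=\frac{n_j\lambda_j}{\Lambda}+o(1). \tag{1}$$
With one type these hold without error terms.

**Negligible errors.** Consider the noise accumulated in $s_i$ over a possibly random stretch of at most $(\Lambda/2+O(H))/\lambda_i$ slots ending at the present. Summing over the possible lengths bounds its mean square by $e^{\Lambda+O(H)}$. Since $n\le\kappa\Lambda e^H$, such errors cost $o(e^{2\Lambda}/H^2)$ in total. We call them *negligible*. By Minkowski's inequality they may be dropped from all the upper bounds below.

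We can now evaluate the first three classes.

**Theorem 1.** *Under (A1)–(A3),*
$$J_{\rm time}\sim J_0,\qquad J_+\sim\frac{3}{e^2}J_0,\qquad J_{\rm cs}\sim\frac{e^{-\gamma}}2J_0 .$$
*The last value is attained asymptotically while polling each sensor at most once per slot.*

*Proof.* For the three classes, let $R(u)$, $0<u<1$, be respectively $1$, $\sqrt3\,u$, and the quantile function of $|\zeta|$. The claimed constants are $c=\exp\int_0^1\ln R(u)^2du$.

*Lower bound.* Fix a sensor $i$ and a time $t$. Let $\mathcal G$ be generated by the seed, all data and randomness of the other sensors, and those of sensor $i$ up to time $t$. The event that a cycle of $i$ starts at $t$ belongs to $\mathcal G$. On that event, let $E_g$ mean that $i$ is silent in slots $t+1,\dots,t+g$. We claim that for $\mu>0$,
$$\mathbb E\big[\mathbf 1_{E_g}(\mu-e_i(t+g)^2)\mid\mathcal G\big]\le\int_0^1(\mu-V_i(g)R(u)^2)_+\,du. \tag{2}$$

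This is immediate for time-based schedules.

For carrier sensing, the public history on $E_g$ can be computed from $\mathcal G$ by letting $i$ decline every poll. Thus $e_i(t+g)=z-m$ on $E_g$, where $m$ is $\mathcal G$-measurable and $z\sim\mathcal N(0,V_i(g))$ is independent of $\mathcal G$. An interval of given length has the most Gaussian mass when centered. Hence $\mathbb E(\mu-(z-m)^2)_+$ is largest at $m=0$, which gives (2).

For $\Theta_+$, let $x$ be the product of the values $\beta$ at those polls. Then $\Pr(E_g\mid\mathcal G)=x$, and the conditional error variance is at least $x^2V_i(g)$. The left side of (2) is therefore at most
$$x(\mu-x^2V_i(g))=\int_0^x(\mu-3u^2V_i(g))\,du .$$
This proves (2) in all three cases.

Let $\Psi_i(\mu)$ be the sum of the right side of (2) over $g\ge0$. At most $T+n$ cycles start before time $T$, so for any positive $\mu_i$,
$$J\ge\sum_i\mu_i-\max_i\Psi_i(\mu_i). \tag{3}$$
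For $y>0$, comparison with an integral gives
$$\sum_{g\ge0}\big(\mu-y(a_i^{2g}-1)\big)_+\le\mu+\frac{(\mu+y)\ln(1+\mu/y)-\mu}{2\lambda_i}.$$
Take $y=\sigma_i^2R(u)^2$ and use $(1+x)\ln(1+1/x)\le\ln(1/x)+x+\sqrt x$. When $\sigma_i^2/\mu\to0$ this yields
$$\Psi_i(\mu)\le\frac{\mu}{2\lambda_i}\Big(\ln\frac{\mu}{c\sigma_i^2}-1+o(1)\Big).$$
Choose $\mu_i=2\lambda_icJ_0(1-b_i/\Lambda)$. Then $\sum_i\mu_i=2\Lambda cJ_0$ and
$$\Psi_i(\mu_i)\le cJ_0\Big(1-\frac{b_i}\Lambda\Big)(2\Lambda+2b_i-1+o(1))=cJ_0(2\Lambda-1+o(1)).$$
By (3), $J\ge(1-o(1))cJ_0$.

*Upper bound.* Fix $A>0$, and let $\varphi(t)$ be $-\ln R(1-t)$ clipped to $[-A,A]$. For type $j$ take a $\varphi$-list of length $B_j$, mesh $w_j$ and sum $n_j$. By (1),
$$w_jl_r=\Lambda+b_j+\varphi(r/B_j)-\textstyle\int_0^1\varphi+o(1). \tag{4}$$
For the cohort of block $b$, reserve one slot in each block $b+l_r$. Every block then has $B_j$ slots of type $j$, and exactly $\sum_rl_r=n_j$ sensors are waiting at the end of each block. The initial placement of the sensors affects only finitely many slots.

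The time-based schedule fills the reserved slots in any fixed order.

For the other two classes, poll the remaining members of the cohort cyclically, resuming where the previous reserved slot stopped. If all but one decline within a slot, that one is forced to claim. Put $\beta=1-B^{-1/2}$. Each member has an independent uniform variable $U$ and declines its $p$th poll exactly when $U\le\beta^p$. This rule is realized as follows.

* In $\Theta_+$, use the constant $\alpha$ that corresponds to $\beta$. The decisions then have this law.
* In the carrier-sensing class, define $U$ by $R(U)=|\zeta|$, where $\zeta$ is the standardized open-loop error at age $\lceil\Lambda/(2\lambda_j)\rceil$. This age precedes the first poll.

While at least $B^{3/4}$ members remain, a forced claim has probability $O(e^{-B^{1/4}})$ per slot. With probability $1-o(1)$ there is none in that period, and members leave in decreasing order of $U$, up to a factor $\beta$. By uniform convergence of the empirical distribution, when a fraction $u$ remains, each remaining member has
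$$U\le\beta^p=u+o(1).$$
Here $p$ is the number of polls it has declined, and the error is uniform in $u$, in probability.

Use open-loop prediction. Apart from negligible errors, the expected total squared error of the remaining members at age $g$ is at most
$$B_j\sigma_j^2a_j^{2g}\Big(\int_0^uR^2+o(1)\Big).$$
For thresholds, this is the law of large numbers for the variables $\zeta^2$. For $\Theta_+$, each of the $uB_j$ members has variance at most $\beta^{2p}\sigma_j^2a_j^{2g}$, and $u^3=\int_0^uR^2$. Ages within a cohort differ by less than $B$, which changes $a_j^{2g}$ by a factor $1+o(1)$.

Summing over $g$ and using (4), we obtain
$$J\le J_0\Big(\int_0^1R(1-t)^2e^{2\varphi(t)-2\int\varphi}\,dt+o(1)\Big).$$
The integral tends to $c$ as $A\to\infty$. ∎

**Remark 1.** The lower bound $(1-o(1))e^{-\gamma}J_0/2$ also holds for any centralized scheduler if each process is estimated from its own packets and their times alone. In that case take $\mathcal G$ to be the whole past up to time $t$. This covers maximum-error-first and index rules with linear prediction.

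## IV. Optimal Centralized Schedule

### A. The Optimal Cost

Two lemmas limit what any schedule can achieve. Let $g_i$ be the age of sensor $i$ in slot $k$ before the transmission, and let $z_k$ be the sender's open-loop error.

**Lemma 2.** *Let $L_k(i,z)>0$ be determined by the public history before slot $k$. Suppose that for every history,*
$$\sum_i\int L_k(i,z)\,\mathcal N(dz;0,V_i(g_i))\le1 .$$
*Then $\mathbb E\sum_{k=1}^T\ln L_k(I(k),z_k)\le0$ for every schedule.*

*Proof.* For each fixed sender sequence $\pi\in\{1,\dots,n\}^T$, let $M_\pi$ be the product of the $L_k$ along the history that $\pi$ would produce. Under a fixed sequence, each transmitted open-loop error is Gaussian and independent of the earlier packets. Summing over the last sender and using induction gives $\mathbb E\sum_\pi M_\pi\le1$. The actual product is one term of this sum. Jensen's inequality completes the proof. ∎

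Let $\epsilon_i(k)=a_ie_i(k-1)+\delta_i(k)$ be the prediction error. It equals $z-m_i$, where $z$ is the open-loop error of sensor $i$ and $m_i$ is determined by the earlier public history.

**Lemma 3.** *For every causal schedule,*
$$\sum_{k=1}^T\mathbb E\big[\epsilon_i(k)^2\mathbf 1_{I(k)=i}\big]\le(a_i^2-1)\sum_{k<T}\mathbb E\,e_i(k)^2+Tq_i .$$

*Proof.* The conditional mean is at least as accurate as keeping the prediction when $I(k)\ne i$. Hence
$$\mathbb E\,e_i(k)^2\le a_i^2\,\mathbb E\,e_i(k-1)^2+q_i-\mathbb E[\epsilon_i(k)^2\mathbf 1_{I(k)=i}].$$
Sum over $k$ and use $e_i(0)=0$. ∎

We apply these lemmas with the following convention. If $J<\infty$, choose horizons $T\to\infty$ along which $\sum_i\mathbb E\,e_i(T-n)^2$ is bounded. Replace the last $n$ senders by $1,\dots,n$. This adds only a bounded amount to the total cost, and every unfinished cycle then has length at most $n$. The limit in $T$ is always taken first.

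The main result is the following.

**Theorem 2.** *Under (A1)–(A3),*
$$J_*\sim\frac{\bar q}{4H^2}\prod_{i=1}^na_i^2 .$$

*Proof.* **Lower bound.** Fix $\eta>0$ and set
$$H_1=H+\ln H,\quad \theta=1-\frac1H,\quad W=\frac{\bar qe^{2\Lambda}}{4H_1^2},\quad C=\Lambda-\frac\Lambda{H_1}+\frac12+\eta .$$
With $b_i'=\frac12\ln(\bar q/q_i)$, define
$$P_i=(a_i^2-1)W,\quad G_i=\Big\lfloor\frac{\Lambda-H_1}{\lambda_i}\Big\rfloor,\quad p_i=\lambda_i\Big(\frac1{H_1}+\frac{b_i'}{\Lambda-H_1}\Big).$$
Then
$$p_i\sim\frac{\lambda_i}{H_1},\qquad \sum_ip_i=\frac\Lambda{H_1},\qquad p_iG_i=\frac\Lambda{H_1}-1+b_i'+o(1). \tag{5}$$

For sensor $i$ at age $g$, write $Y=za_i^{-g}/\sigma_i$ and $y=1-a_i^{-2g}$. Under $\mathcal N(0,V_i(g))$, the variance of $Y$ is $y$. Define
$$S(i,z)=(\lambda_i-p_i)g+p_i(g-G_i)_+-C+\frac\theta2(Y^2-y)-\frac{(z-m_i)^2}{2P_i},$$
and let $Z_i=\int e^{S(i,z)}\mathcal N(dz;0,V_i(g))$.

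If $g>G_i$, then $y\to1$ uniformly. Using $\theta Y^2\le z^2/V_i(g)$ and (5),
$$Z_i\le e^{\lambda_ig-p_iG_i-C-\theta y/2}\sqrt{P_i/V_i(g)}=(1+o(1))e^{-\eta}\frac{\lambda_i}{H_1}\le p_i .$$
If $g\le G_i$, dropping the last term of $S$ gives $Z_i\le\sqrt H\,e^{(\lambda_i-p_i)g-C}$. The exponent is $-H_1+O(1)$ at $g=G_i$. These bounds therefore sum over $g\le G_i$ to $O(\sqrt He^{-H_1}/\lambda)=o(1)$. Thus, over a cycle of length $g$,
$$\sum Z_i\le p_i(g-G_i)_++o(1). \tag{6}$$

Let $Z=\sum_iZ_i$. Since $Ze^{1-Z}\le1$, Lemma 2 applies to $L_k=e^{S+1-Z}$. We evaluate the terms of $\mathbb E\sum_k\ln L_k$, omitting quantities bounded in $T$.

* By (6), the terms $p_i(g-G_i)_+$ cover $\sum_kZ$ up to $o(1)T$.
* The cycle lengths of each sensor sum to $T$, so the terms $(\lambda_i-p_i)g$ sum to $T(\Lambda-\Lambda/H_1)$.
* For each sensor, the sum of $Y^2-y$ over its finished cycles and its current cycle is a martingale, by causality. These terms contribute zero.
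* Lemma 3 bounds the last term of $S$.

Dividing by $T$ gives
$$\frac12-\eta-o(1)\le\frac J{2W}+\sum_i\frac{q_i}{2P_i}.$$
The last sum is $O(\Lambda H^2e^{2H-2\Lambda})=o(1)$. Since $\eta$ is arbitrary and $H_1\sim H$, the lower bound follows.

**Upper bound.** Fix $\eta>0$, and now put $W=(1+\eta)\bar qe^{2\Lambda}/(4H^2)$. For a large constant $A$, let $X$ be $\ln|\zeta|$ conditioned on $[-A,A]$. Let $\Xi$ be a unit exponential variable conditioned on $[0,A]$. Then $\mathbb E\Xi<1$, and as $A\to\infty$,
$$h(\Xi)\to1,\qquad h(X)+\mathbb EX+\ln2\to\tfrac12\ln(2\pi e),\qquad \mathbb Ee^{2X}\to1. \tag{7}$$

*Step 1: the timetable.* For type $j$ take two lists of length $B_j$.

* The *offsets* $v$ use the quantile function of $X$, mesh $w_j$ and shift $A/w_j+1$. They are nonnegative, and the empirical law of $w_jv-A$ tends to that of $X$.
* The *delays* $u$ use the quantile function $\varphi_\Xi$ of $\Xi$ and mesh $w_j/H$. Their shift is chosen so that $\sum u+\sum v=n_j$.

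By (1),
$$w_ju_r=\Lambda+H\big(\varphi_\Xi(r/B_j)-\mathbb E\Xi\big)+O(1). \tag{8}$$

The scheduler will distribute the delay list among the members of each cohort. A member of cohort $b$ with delay $u$ joins *group* $b+u$. Every group of type $j$ therefore has $B_j$ members.

In block $t$, group $t-v$ supplies as many senders as the multiplicity of $v$ in the offset list. The scheduler may choose them freely among that group's remaining members, and may order the $B$ senders of the block freely. Call the resulting ordered tuples *admissible*. The timetable holds exactly $\sum u+\sum v=n_j$ sensors of type $j$, so it can be initialized and run forever.

For each type, the binomial coefficients counting the choices multiply to the number of orderings of the offset list. Including the factor $B!$, Lemma 1 shows that the number $M$ of admissible tuples satisfies
$$\frac{\ln M}B=-1+h(X)+\sum_j\frac{B_j}B\ln\frac1{\lambda_j}+o(1). \tag{9}$$

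*Step 2: the code.* The seed assigns an independent codeword $\widehat Y\sim\mathcal N(0,I_B)$ to every block and every ordered tuple of senders.

Put $d_j=\lceil\Lambda/(2w_j)\rceil$. By (8), $d_j$ is smaller than every delay. Block $t$ will describe, for each $j$, the type-$j$ cohort of block $t-d_j$. The estimator knows which $B$ sensors these are. Let $Y\in\mathbb R^B$ collect their values $za_j^{-g}/\sigma_j$ at the end of block $t-1$. Define
$$\tau_j(u)=2\lambda_j\sqrt{W/q_j}\;e^{-A-w_ju}.$$
By (8) and $\mathbb E\Xi<1$, we have $\tau_j(u)=o(1)$ uniformly over the delay list.

Call a codeword *good* if the delays can be distributed within each cohort so that
$$\tau_j(u_i+1)<|Y_i-\widehat Y_i|\le\tau_j(u_i) \tag{10}$$
for every member $i$, where $j$ is its type.

At the start of block $t$, the scheduler selects an admissible tuple with a good codeword and assigns the corresponding delays. If there is none, it uses the lexicographically first admissible tuple and assigns the delays arbitrarily.

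After the block, the estimator looks up the codeword of the tuple it observed. It adds $\sigma_ja_j^g\widehat Y_i$ to its open-loop prediction of sensor $i$ until that sensor next transmits. It never needs to know the delays.

*Step 3: a good codeword exists.* The senders of a block are chosen before the block starts. Within a cohort, the $Y_i$ are therefore conditionally independent centered Gaussians of variance less than one. For fixed $\delta>0$, it follows that $\|Y\|^2\le(1+\delta)B$ except with probability $e^{-\Omega(B)}$.

Fix such a $Y$. On the regions (10), the codeword density is at least
$$\exp\{-B(\tfrac12\ln(2\pi e)+\delta/2+o(1))\}.$$
Different distributions of the delays give disjoint regions. A coordinate with delay $u$ has length $2\tau_j(u)(1-e^{-w_j})$. By Lemma 1, type $j$ has $\exp\{B_j(\ln(H/w_j)+h(\Xi)+o(1))\}$ distributions. Moreover,
$$\frac1{B_j}\sum_r\ln\tau_j(u_r)=\frac12\ln\frac{4\lambda_j^2W}{q_j}-\frac{n_jw_j}{B_j}+\mathbb EX+o(1).$$

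Let $p$ be the probability that one codeword is good. Combine these estimates with (1), (9) and the identity $\sum_jn_jw_j/B=\Lambda$. The terms $\ln w_j$ and $\ln\lambda_j$ cancel, leaving
$$\frac{\ln(Mp)}B\ge\frac{\ln(1+\eta)-\delta}2+\big[h(\Xi)-1\big]+\big[h(X)+\mathbb EX+\ln2-\tfrac12\ln(2\pi e)\big]+o(1).$$
By (7), this is bounded below by a positive constant for large $A$ and small $\delta$. The $M$ codewords are independent of each other and of the past. The probability that none is good is at most $e^{-Mp}$. Hence a block fails with probability $e^{-\Omega(B)}$.

*Step 4: the cost.* The error before the correction is negligible, and so is the noise arriving after $Y$ is formed. What remains at age $g$ is $\sigma_ja_j^g(Y_i-\widehat Y_i)$.

A cycle with delay $u$ and offset $v$ lasts at most $B(u+v+1)$ slots. If (10) holds, it costs at most
$$\frac{\sigma_j^2\tau_j(u)^2e^{2w_j(u+v+1)}}{a_j^2-1}\le(1+o(1))\,We^{2(w_jv-A)} .$$
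The cycles ending in each block use every offset list exactly once. Their average cost is therefore at most $(1+o(1))W\,\mathbb Ee^{2X}$.

By Cauchy–Schwarz, failed blocks add at most $e^{2\Lambda+O(H)-\Omega(B)}$ per slot. This is $o(W)$ because $B\asymp e^H/H$. Letting $A\to\infty$ and then $\eta\to0$ completes the proof. ∎

### B. Optimality Gap

Under (A1)–(A3), Theorems 1 and 2 give
$$\frac{J_{\rm cs}}{J_*}\sim\frac{e^{-\gamma}}2\Big(\frac H{\bar\lambda}\Big)^2 . \tag{11}$$
For identical processes we can also bound the gap without any asymptotic assumption.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for $n\ge2$ identical scalar processes,*
$$c_1n^2\le\sup_{a>1}\frac{J_{\rm cs}}{J_*}\le\sup_{a>1}\frac{J_{\rm time}}{J_*}\le c_2n^2 .$$

*Proof.* By (11), there are $\lambda_0>0$ and $K\ge1$ such that $J_{\rm cs}/J_*\ge(H/\lambda)^2/4$ whenever $\lambda<\lambda_0$ and $n\lambda\ge KH$. Taking $\lambda=K\ln n/n$ proves the first inequality for large $n$. For the other $n$, the ratio is at least one.

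For the last inequality we first show that
$$J_*\ge c_3\,qn^2/\ln n \tag{12}$$
for an absolute $c_3>0$. Let $\ell=\lceil n/(4\ln n)\rceil$, so that $\ell\le n/2$ and $\ell\ln n\le3n/4$. Condition on everything up to time $k-\ell$. For any fixed sequence of the next $\ell$ senders, at least $n/2$ sensors are absent. Their values $s_i(k)$ are independent Gaussians of variance at least $q\ell$, independent of the packets. Summing over the sequences, with $t=(e^4-1)/(2q\ell)$,
$$\mathbb E\,e^{-t\sum_ie_i(k)^2}\le n^\ell(1+2tq\ell)^{-n/4}\le e^{-n/4}.$$
Jensen's inequality gives (12).

Round robin shows that $J_{\rm time}\le\sum_{g<n}V(g)$. If $a^2-1<\ln n/n$, then $a^{2n}\le n$, so $J_{\rm time}\le qn^3$. In this case (12) suffices.

Otherwise, take a schedule of finite cost $J$ and put $P=\sigma^2+nq+(a^2-1)J$. Apply Lemma 2 with
$$L_k(i,z)=\frac1n\sqrt{1+V(g_i)/P}\;e^{-(z-m_i)^2/(2P)} .$$
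We have $1+V(g)/P\ge\sigma^2a^{2g}/P$, and the mean cycle length is $n$. With Lemma 3, this gives $\sigma^2a^{2n}\le en^2P$. Therefore
$$J_{\rm time}\le\frac{\sigma^2a^{2n}}{a^2-1}\le en^2\Big(J+\frac q{(a^2-1)^2}+\frac{nq}{a^2-1}\Big).$$
The last two terms in parentheses are $O(qn^2/\ln n)$, which is $O(J)$ by (12). ∎

## V. Example

Take identical processes with $\lambda=10^{-3}$ and $n$ much larger than $H/\lambda\approx6900$. Adding one sensor multiplies each leading term by $e^{2\lambda}$. A cost ratio $r$ relative to the time-based optimum is thus worth $\ln(1/r)/(2\lambda)$ extra sensors. Table I evaluates the leading terms of Theorems 1 and 2. It is not a simulation, and the omitted terms may decay slowly.

**Table I.** Leading-order comparison of the four classes.

| Class | Relative cost | Extra sensors at equal cost |
|---|---|---|
| Time-based | $1$ | $0$ |
| Stochastic queue of [1] | $0.406$ | $451$ |
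| Carrier-sensing | $0.281$ | $635$ |
| All causal schedules | $2.1\times10^{-8}$ | $8840$ |

## VI. Conclusion

For scalar networks satisfying (A1)–(A3), we have determined the leading term of the optimal cost in four classes of schedules. The stochastic queue of [1] is asymptotically within the factor $6e^{\gamma-2}\approx1.45$ of the best carrier-sensing schedule. Carrier sensing itself loses an unbounded factor, whose worst-case order for identical scalar processes is $n^2$. Although the processes are independent, approaching the optimum requires an estimator that uses the transmissions of some sensors to correct its estimates of others.

The construction searches an exponentially large random codebook, so it is an existence result. Efficient codes, vector processes and lossy channels are not treated here.
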